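\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lm}[dfn]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ctr}[1]{\overset{#1}{\frown}}
\newcommand{\inv}{\operatorname{inv}}
\numberwithin{equation}{section}

\begin{document}

\title[Double $q$-Wigner Chaos: a Short Proof]{Double $q$-Wigner Chaos of Opposite Parities: a Short Proof of the Fourth Moment Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give short proofs of the two Fourth Moment Theorems of Kemp and Miyagawa for a sum of two stochastic integrals of fixed orders and opposite parities. The first concerns free Wigner chaos, with mirror symmetric kernels and convergent total variance. The second concerns $q$-Wigner chaos for $0\le q<1$, with real fully symmetric kernels and two convergent variances. We write the fourth moment as a sum of four squares, whose Fock space components control the contractions of the kernels. When the contractions tend to zero, the integrals act on tensor products of their kernels asymptotically as creation plus annihilation operators, and this identifies the limit law. Beyond the construction of the integrals, the only input from stochastic analysis is the product formula. No earlier Fourth Moment Theorem is used.
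\end{abstract}

\maketitle

\section{Introduction}

Every square integrable functional of a Brownian motion $W$ is an orthogonal sum of multiple Wiener--It\^o integrals $I^W(f)$, with real symmetric kernels $f\in L^2(\R_+^n)$. The integrals of order $n$ make up the {\bf $n$th Wiener chaos}. In 2005, Nualart and Peccati found that inside one chaos, a single moment decides whether a central limit theorem holds. (The contractions $\ctr{p}$ are defined in Section \ref{sect.free}.)

\begin{thm}[Nualart, Peccati, \cite{NP}]
Let $n\ge2$, and let $f_k\in L^2(\R_+^n)$ be real symmetric kernels with $\mathbb{E}[I^W(f_k)^2]\to1$. The following are equivalent as $k\to\infty$.
\begin{enumerate}
\item $\mathbb{E}[I^W(f_k)^4]\to3$.
\item $\|f_k\ctr{p}f_k\|\to0$ for $1\le p<n$.
\item $I^W(f_k)$ converges in distribution to a standard Gaussian.
\end{enumerate}
\end{thm}

The chaos expansion identifies Wiener space with the Boson Fock space. Replacing the latter by the $q$-Fock space of Bo\.zejko and Speicher \cite{BS91} produces operator-valued integrals $I_q(f)$, whose distributions are taken in the vacuum state $\tau_q$. The value $q=0$ gives the Wigner integrals of free probability \cite{BiS}. Here too there is a Fourth Moment Theorem, proved first for $q=0$ and then for $q>0$.

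\begin{thm}[Kemp, Nourdin, Peccati, Speicher, \cite{KNPS}; Deya, Noreddine, Nourdin, \cite{DNN}]\label{thm.single}
Let $0\le q<1$. Let $f_k\in L^2(\R_+^n)$ be mirror symmetric if $q=0$ and fully symmetric if $q>0$, with $\tau_q[I_q(f_k)^2]\to1$. The following are equivalent as $k\to\infty$.
\begin{enumerate}
\item $\tau_q[I_q(f_k)^4]\to2+q^{n^2}$.
\item $\|f_k\ctr{p}f_k\|\to0$ for $1\le p<n$.
\item $I_q(f_k)$ converges in distribution to a standard $q^{n^2}$-Gaussian.
\end{enumerate}
\end{thm}

Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} extended the classical theorem to the sum of an even and an odd chaos, and Kemp and Miyagawa \cite{KM} obtained the free and $q$-deformed counterparts. The proof in \cite{KM} polarizes the fourth cumulant and shows that the cross term is nonnegative. It then appeals to Haagerup-type inequalities and to two multidimensional Fourth Moment Theorems, \cite[Theorem 1.3]{NPS} and \cite[Theorem 3.1]{DNN}. These in turn rest on expansions of joint moments over the pairings of all the integration variables. More recently, Chen and Li \cite{CL} used free Stein kernels to bound the Wasserstein distance in the free case. For general mirror symmetric kernels, their bound contains a remainder in addition to the fourth cumulant.

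\subsection{Main Results}

We give direct proofs of both main theorems of \cite{KM}, under their original hypotheses. We state the free case first. For a centered $Z$, the fourth free cumulant is $\kappa_4[Z]=\tau_0[Z^4]-2\tau_0[Z^2]^2$.

\begin{thm}[Kemp, Miyagawa, {\cite[Theorem 1.5]{KM}}]\label{thm.free}
Let $m,n\ge1$ have opposite parities. Let $f_k\in L^2(\R_+^m)$ and $g_k\in L^2(\R_+^n)$ be mirror symmetric, and put $X_k=I_0(f_k)$, $Y_k=I_0(g_k)$. Suppose that $\tau_0[X_k^2]+\tau_0[Y_k^2]\to\sigma^2$. The following are equivalent as $k\to\infty$.
\begin{enumerate}
\item $\kappa_4[X_k+Y_k]\to0$.
\item $\|f_k\ctr{p}f_k\|\to0$ for $1\le p<m$, and $\|g_k\ctr{p}g_k\|\to0$ for $1\le p<n$.
\item $X_k+Y_k$ converges in distribution to the centered semicircle law of variance $\sigma^2$.
\end{enumerate}
\end{thm}

For general $q$, the limit is a mixed $Q$-Gaussian law; see Definition \ref{def.Q}.

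\begin{thm}[Kemp, Miyagawa, {\cite[Theorem 1.6]{KM}}]\label{thm.q}
Let $0\le q<1$, and let $m,n\ge1$ have opposite parities. Let $f_k\in L^2(\R_+^m)$ and $g_k\in L^2(\R_+^n)$ be fully symmetric (in particular, real), and put $X_k=I_q(f_k)$, $Y_k=I_q(g_k)$. Suppose that the $q$-Fock norms converge: $\|f_k\|_q\to\sigma_X$ and $\|g_k\|_q\to\sigma_Y$. The following are equivalent as $k\to\infty$.
\begin{enumerate}
\item $\tau_q[(X_k+Y_k)^4]\to(2+q^{m^2})\sigma_X^4+(2+q^{n^2})\sigma_Y^4+(4+2q^{mn})\sigma_X^2\sigma_Y^2$.
\item $\|f_k\ctr{p}f_k\|\to0$ for $1\le p<m$, and $\|g_k\ctr{p}g_k\|\to0$ for $1\le p<n$.
\item $X_k+Y_k$ converges in distribution to the mixed $Q$-Gaussian law with vector $(\sigma_X,\sigma_Y)$, where
\[ Q=\begin{bmatrix}q^{m^2}&q^{mn}\\ q^{mn}&q^{n^2}\end{bmatrix}. \]
\end{enumerate}
\end{thm}

Each proof has two steps. For (1)$\Rightarrow$(2), we write the fourth moment of $Z=X+Y$ as a sum of four squared norms in Fock space. We may then discard any components we like, and the mixed moment $\tau_q[XYXY]$ never has to be expanded. For (2)$\Rightarrow$(3), we let $Z$ act on tensor products of the kernels. In the free case, the whole step is the Chebyshev recursion
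\[ ZF^{\otimes\ell}=F^{\otimes(\ell+1)}+\sigma^2F^{\otimes(\ell-1)}+o(1),\qquad F=f+g. \]
In the $q$-case, the same computation yields the creation and annihilation operators of the mixed $Q$-Gaussians. These recursions replace the multidimensional theorems and their pairing expansions. Theorem \ref{thm.single} is not needed either: it comes out as the case $g_k=0$.

\begin{rem}
The following ideas come from earlier work.
\begin{enumerate}
\item The closest precedent for our method is Nourdin's proof \cite{Nou} of the classical and free theorems in a single chaos, which also uses only the product formula. It contains an approximate recursion for symmetrized tensor powers of one kernel (equation (4.28) of the arXiv version). Lemmas \ref{lm.cheb} and \ref{lm.words} are recursions of this kind for two kernels of different orders.
\item The use of parity goes back to \cite{BKS}. Lemma \ref{lm.free} also follows from the proof of \cite[Lemma 3.1]{KM}, and the identity \eqref{eq.flip} is taken from there. That permuted overlaps of symmetric kernels are squared norms of contractions was observed in \cite{NP} and used in \cite[Lemma 4.1]{KM}. Lemma \ref{lm.mixed} appears in the proof of \cite[Proposition 3.1]{NPS}. We prove all of these facts below.
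\item Lemma \ref{lm.words} reflects the rule of Greenberg and Hilborn \cite{GH} that a bound state of $n$ particles with $q$-statistics has $q^{n^2}$-statistics.
\end{enumerate}
\end{rem}

\section{Preliminaries}

\subsection{Semicircle distribution and moments}\label{sect.moments}
The $r$th moment of the centered semicircle law of variance $\sigma^2$ is $c_r\sigma^r$, where $c_r$ counts the paths in $\{0,1,2,\ldots\}$ that go from $0$ to $0$ in $r$ steps of size $\pm1$. In particular, $c_4=2$.

Convergence in distribution means weak convergence of the laws. We use two standard facts \cite[Sections 25 and 30]{Bil}. First, if all moments converge to those of a law that is determined by its moments, then the laws converge weakly. Second, if the laws converge weakly and each moment stays bounded, then all moments converge.

\subsection{Wigner chaos}\label{sect.free}
Let $H=L^2(\R_+)$. A \emph{kernel of order $N$} is an element of $H^{\otimes N}=L^2(\R_+^N)$, where $H^{\otimes0}=\mathbb{C}\Omega$ and $\Omega$ is the unit for $\otimes$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the full Fock space $\bigoplus_{N\ge0}H^{\otimes N}$. For a tuple $t$, let $t^*$ be its reversal, and put $h^*(t)=\overline{h(t^*)}$. A kernel $h$ is \emph{mirror symmetric} if $h=h^*$. It is \emph{fully symmetric} if it is real and invariant under all permutations of its variables.

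For kernels $u,h$ of orders $d,N$ and $0\le p\le d\wedge N$, the $p$th contraction is
\[ (u\ctr{p}h)(x,y)=\int_{\R_+^p}u(x,s)\,h(s^*,y)\,ds . \]
Thus $u\ctr{0}h=u\otimes h$ and $(u\ctr{p}h)^*=h^*\ctr{p}u^*$. If $u=u^*$, then $u\ctr{d}u=\|u\|^2\Omega$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.CS}
\|u\ctr{p}h\|\le\|u\|\,\|h\|,
\end{equation}
and the same bound holds whichever variables of $u$ and $h$ are paired and integrated.

The Wigner integral $I_0(u)$ is an operator on the full Fock space with $I_0(u)\Omega=u$. Applied to $\Omega$, the product formula \cite[Proposition 5.3.3]{BiS} reads
\begin{equation}\label{eq.prod0}
I_0(u)h=\sum_{p=0}^{d\wedge N}u\ctr{p}h .
\end{equation}

\subsection{$q$-Wigner chaos}\label{sect.q}
Fix $0\le q<1$, with the convention $0^0=1$. In the $q$-Fock space, kernels of different orders are orthogonal, and in order $N$,
\begin{equation}\label{eq.inner}
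\langle h,h'\rangle_q=\sum_{\pi\in S_N}q^{\inv(\pi)}\int_{\R_+^N}h(t)\,\overline{h'(t_{\pi(1)},\ldots,t_{\pi(N)})}\,dt .
\end{equation}
This is an inner product \cite{BS91}, and we write $\|\cdot\|_q$ for its norm. The integrals $I_q(u)$ are operators on this space satisfying $I_q(u)\Omega=u$ and $I_q(u)^*=I_q(u^*)$. The state $\tau_q[A]=\langle A\Omega,\Omega\rangle_q$ is a trace on the algebra they generate; see \cite{BKuS,DM}. Put $[d]_q!=\sum_{\pi\in S_d}q^{\inv(\pi)}$. A fully symmetric $u$ of order $d$ has $\|u\|_q^2=[d]_q!\,\|u\|^2$.

Write $[N]=\{1,\ldots,N\}$. For $S\subset[N]$, let
\[ \iota(S)=\#\{(i,j):1\le i<j,\ i\notin S,\ j\in S\}, \]
and let $h_S$ be the kernel $h$ with the variables in positions $S$ moved to the front. For \emph{fully symmetric} $u$ of order $d$ and \emph{arbitrary} $h$ of order $N$, Donati-Martin's product formula \cite{DM} reads
\begin{equation}\label{eq.prodq}
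I_q(u)h=\sum_{S\subset[N],\ |S|\le d}\frac{[d]_q!}{[d-|S|]_q!}\;q^{\iota(S)}\;u\ctr{|S|}h_S .
\end{equation}
To compare with the general form in \cite[Theorem 2.2]{DNN}, note that the sum there also runs over the choice of $p=|S|$ variables of $u$ and over their matchings with $S$. For symmetric $u$ these choices do not affect the integral. Their weights add up to $[d]_q!/([p]_q!\,[d-p]_q!)$ and $[p]_q!$, respectively.

\subsection{Common notation and two lemmas}\label{sect.common}
From now on we are in the setting of Theorem \ref{thm.free} (where $q=0$) or of Theorem \ref{thm.q}. We drop the index $k$, assume without loss of generality that $m>n$, and put
\[ Z=X+Y,\qquad a=\|f\|_q^2=\tau_q[X^2],\qquad b=\|g\|_q^2=\tau_q[Y^2]. \]
In both settings $\|f\|$ and $\|g\|$ are bounded in $k$. We write $o(1)$ for a finite sum of kernels of fixed orders whose norms tend to $0$ as $k\to\infty$.

By \eqref{eq.CS} and the product formulas, $X$ and $Y$ send a bounded sequence of kernels of fixed order to a finite sum of such sequences, and they send $o(1)$ to $o(1)$. In particular, each moment $\tau_q[Z^r]$, being the coefficient of $\Omega$ in $Z^r\Omega$, is bounded in $k$.

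The first lemma is the only place where we use parity, beyond the fact that $m\ne n$.

\begin{lm}\label{lm.squares}
We have
\[ \tau_q[Z^4]=\|Xf\|_q^2+\|Yg\|_q^2+2\|Xg\|_q^2+\|Xg+Yf\|_q^2 . \]
\end{lm}

\begin{proof}
In $Z^2\Omega=(Xf+Yg)+(Xg+Yf)$, the first bracket has only even orders and the second only odd orders. Hence $\tau_q[Z^4]=\|Xf+Yg\|_q^2+\|Xg+Yf\|_q^2$. By traciality, $\langle Xf,Yg\rangle_q=\tau_q[Y^2X^2]=\tau_q[YX^2Y]=\|Xg\|_q^2$.
\end{proof}

\begin{lm}\label{lm.mixed}
Assume condition \textup{(2)}. Let $u,v\in\{f,g\}$ have orders $d,e$, and let $1\le p\le d\wedge e$. Then $\|u\ctr{p}v\|\to0$ unless $p=d=e$.
\end{lm}

\begin{proof}
Expand the squared norm and integrate the uncontracted variables first. By mirror symmetry,
\begin{align*}
\|u\ctr{p}v\|^2&=\iint(u\ctr{d-p}u)(t^*,s)\,(v\ctr{e-p}v)(s^*,t)\,ds\,dt\\
&\le\|u\ctr{d-p}u\|\,\|v\ctr{e-p}v\|.
\end{align*}
Both factors are bounded. By (2), the first tends to $0$ if $p<d$, and the second if $p<e$.
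\end{proof}

\section{Proof for Wigner chaos}

In this section $q=0$, and $f,g$ are mirror symmetric. We begin with the lower bound on the fourth moment.

\begin{lm}\label{lm.free}
We have
\[ \tau_0[Z^4]\ge2(a+b)^2+\sum_{p=1}^{m-1}\|f\ctr{p}f\|^2+\sum_{p=1}^{n-1}\|g\ctr{p}g\|^2 . \]
\end{lm}

\begin{proof}
We bound the four squares of Lemma \ref{lm.squares}. The terms of \eqref{eq.prod0} have distinct orders, so
\[ \|Xf\|^2=2a^2+\sum_{p=1}^{m-1}\|f\ctr{p}f\|^2,\qquad \|Yg\|^2=2b^2+\sum_{p=1}^{n-1}\|g\ctr{p}g\|^2 . \]
Let $h=f\ctr{n}g$, so that $h^*=g\ctr{n}f$. With $x,y\in\R_+^n$ and $t\in\R_+^{m-n}$, integrating first in $x$ and $y$ and using $g=g^*$ gives
\begin{equation}\label{eq.flip}
\langle f\otimes g,g\otimes f\rangle=\int f(x,t)\,g(y)\,\overline{g(x)\,f(t,y)}\,dx\,dy\,dt=\langle h^*,h\rangle .
\end{equation}
Keep the highest and lowest components of $Xg$, and only the highest component of $Xg+Yf$. Since $|\langle h^*,h\rangle|\le\|h\|^2$, we obtain
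\[ 2\|Xg\|^2\ge2ab+2\|h\|^2,\qquad \|Xg+Yf\|^2\ge\|f\otimes g+g\otimes f\|^2\ge2ab-2\|h\|^2 . \]
Adding the four bounds proves the lemma.
\end{proof}

Next comes the recursion. Put $F=f+g$ and $F^{\otimes0}=\Omega$.

\begin{lm}\label{lm.cheb}
Assume condition \textup{(2)}. Then for each $\ell\ge1$,
\[ ZF^{\otimes\ell}=F^{\otimes(\ell+1)}+\sigma^2F^{\otimes(\ell-1)}+o(1). \]
\end{lm}

\begin{proof}
By \eqref{eq.prod0}, the left side is the sum of the terms $u\ctr{p}(v\otimes h)$, where $u,v\in\{f,g\}$ have orders $d,e$ and $h$ runs over the homogeneous components of $F^{\otimes(\ell-1)}$. The terms with $p=0$ add up to $F^{\otimes(\ell+1)}$.

If $p\ge1$, then $p'=p\wedge e$ of the contracted variables belong to $v$. Integrating these first and applying \eqref{eq.CS} bounds the norm of the term by $\|u\ctr{p'}v\|\,\|h\|$. By Lemma \ref{lm.mixed}, this tends to $0$ unless $p'=d=e$. In that case $u=v$ and $p=d$, so the term is $\|u\|^2h$. These remaining terms add up to $(a+b)F^{\otimes(\ell-1)}$, and $a+b\to\sigma^2$.
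\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.free}]
Since $\tau_0[Z^2]=a+b$, Lemma \ref{lm.free} shows that (1) implies (2).

Assume (2). Starting from $Z\Omega=F$ and iterating Lemma \ref{lm.cheb}, we get
\[ Z^r\Omega=\sum_{\ell=0}^r c_{r,\ell}\,\sigma^{r-\ell}F^{\otimes\ell}+o(1), \]
where $c_{r,\ell}$ counts the paths in $\{0,1,2,\ldots\}$ from $0$ to $\ell$ with $r$ steps of size $\pm1$. Only $\ell=0$ contributes to the coefficient of $\Omega$, so $\tau_0[Z^r]\to c_r\sigma^r$. These are the moments of the semicircle law, which has compact support. This gives (3).

Finally, assume (3). All moments of $Z$ are bounded in $k$, so $\tau_0[Z^4]\to2\sigma^4$, which is (1).
\end{proof}

\section{Proof for $q$-Wigner chaos}

In this section $0\le q<1$, and $f,g$ are fully symmetric. We follow the same two steps. Put
\[ M(a,b)=(2+q^{m^2})a^2+(2+q^{n^2})b^2+(4+2q^{mn})ab . \]

\begin{lm}\label{lm.q}
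We have
\[ \tau_q[Z^4]\ge M(a,b)+\sum_{p=1}^{m-1}q^{p^2}\|f\ctr{p}f\|^2+\sum_{p=1}^{n-1}q^{p^2}\|g\ctr{p}g\|^2 . \]
\end{lm}

\begin{proof}
In each square of Lemma \ref{lm.squares}, keep only the vacuum component and the highest component:
\begin{equation}\label{eq.top}
\tau_q[Z^4]\ge a^2+\|f\otimes f\|_q^2+b^2+\|g\otimes g\|_q^2+2\|f\otimes g\|_q^2+\|f\otimes g+g\otimes f\|_q^2 .
\end{equation}
One formula handles all of these norms. Let $u,v\in\{f,g\}$ have orders $d,e$. For a $d$-element set $A\subset[d+e]$, put $h^A(t)=u(t_A)\,v(t_{A^c})$, where $t_A=(t_i)_{i\in A}$. Then
\begin{equation}\label{eq.overlap}
\langle h^A,u\otimes v\rangle_q=[d]_q!\,[e]_q!\sum_{B\subset[d+e],\ |B|=d}q^{\iota(B)}\,\big\|u\ctr{|A\setminus B|}v\big\|^2 .
\end{equation}
Indeed, a permutation $\pi$ in \eqref{eq.inner} turns $u\otimes v$ into $h^B$, where $B=\pi([d])$. It has $\iota(B)$ inversions between the first $d$ and the last $e$ positions, so the permutations with a given $B$ have total weight $[d]_q!\,[e]_q!\,q^{\iota(B)}$. In $\langle h^A,h^B\rangle$, integrating over $t_{A\setminus B}$ and over $t_{B\setminus A}$ produces two copies of the real function $u\ctr{|A\setminus B|}v$, both evaluated at $(t_{A\cap B},t_{(A\cup B)^c})$. This proves \eqref{eq.overlap}.

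Every term in \eqref{eq.overlap} is nonnegative. For $A=[d]$ and for $A=\{e+1,\ldots,e+d\}$, keeping only $B=A$ gives, respectively,
\[ \|u\otimes v\|_q^2\ge\|u\|_q^2\|v\|_q^2,\qquad \langle v\otimes u,u\otimes v\rangle_q\ge q^{de}\|u\|_q^2\|v\|_q^2 . \]
So the last two terms of \eqref{eq.top} add up to at least $(4+2q^{mn})ab$.

For $u=v=f$ and $A=[m]$, keep the sets $B=[m-p]\cup\{m+1,\ldots,m+p\}$ with $0\le p\le m$. They have $|A\setminus B|=p$ and $\iota(B)=p^2$. Since $[m]_q!\ge1$,
\[ \|f\otimes f\|_q^2\ge(1+q^{m^2})a^2+\sum_{p=1}^{m-1}q^{p^2}\|f\ctr{p}f\|^2 . \]
The same argument applies to $g$. Substituting in \eqref{eq.top} proves the lemma.
\end{proof}

We now describe the limit law, which arises from the deformed commutation relations of \cite{BS94}. We use the definition of \cite[Section 4]{KM}.

\begin{dfn}\label{def.Q}
Let $Q=(q_{ij})$ be a symmetric $2\times2$ matrix with entries in $[0,1)$. The \emph{mixed $Q$-Gaussian law} with vector $(\sigma_1,\sigma_2)$ is the law whose $r$th moment is
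\begin{equation}\label{eq.Qmoments}
\sum_{\alpha:[r]\to\{1,2\}}\ \sum_{\pi}\ \prod_{(j,j')\in\pi}\sigma_{\alpha(j)}^2\prod_{\substack{(i,i'),(j,j')\in\pi\\ i<j<i'<j'}}q_{\alpha(i)\alpha(j)},
\end{equation}
where $\pi$ runs over the pair partitions of $[r]$ such that $\alpha$ is constant on each pair.
\end{dfn}

These moments are nonnegative and at most those of a centered Gaussian of variance $\sigma_1^2+\sigma_2^2$. By Carleman's criterion, they determine the law.

To match this notation, set
\[ (u_1,u_2)=(f,g),\quad (d_1,d_2)=(m,n),\quad (\sigma_1,\sigma_2)=(\sigma_X,\sigma_Y),\quad q_{ij}=q^{d_id_j}. \]
For a word $w=w_1\cdots w_\ell$ in the letters $1,2$, put $u_w=u_{w_1}\otimes\cdots\otimes u_{w_\ell}$, with $u_\emptyset=\Omega$. Let $w\setminus j$ denote $w$ with its $j$th letter erased.

\begin{lm}\label{lm.words}
Assume condition \textup{(2)}. Then for each letter $i$ and each word $w$,
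\[ I_q(u_i)\,u_w=u_{iw}+\sigma_i^2\sum_{j\,:\,w_j=i}q_{iw_1}\cdots q_{iw_{j-1}}\,u_{w\setminus j}+o(1). \]
\end{lm}

\begin{proof}
Apply \eqref{eq.prodq} with $u=u_i$ and $h=u_w$. The empty set contributes $u_{iw}$. A nonempty $S$ contains $p\ge1$ of the variables of some factor $u_{w_j}$. Integrate these first. By full symmetry and \eqref{eq.CS},
\[ \big\|u_i\ctr{|S|}(u_w)_S\big\|\le\big\|u_i\ctr{p}u_{w_j}\big\|\,\|u_{w\setminus j}\|. \]
By Lemma \ref{lm.mixed}, this tends to $0$ unless $p=d_i=d_{w_j}$. In that case $w_j=i$, and since $|S|\le d_i$, the set $S$ consists exactly of the variables of the $j$th factor. Then $\iota(S)=d_i(d_{w_1}+\cdots+d_{w_{j-1}})$, and the term equals
\[ [d_i]_q!\,\|u_i\|^2\,q^{\iota(S)}\,u_{w\setminus j}=\|u_i\|_q^2\;q_{iw_1}\cdots q_{iw_{j-1}}\,u_{w\setminus j}. \]
It remains to use $\|u_i\|_q\to\sigma_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.q}]
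Condition (1) says that $\tau_q[Z^4]-M(a,b)\to0$. This implies (2), by Lemma \ref{lm.q} if $q>0$ and by Lemma \ref{lm.free} if $q=0$.

Assume (2). Expand
\[ Z^r\Omega=\sum_{\alpha:[r]\to\{1,2\}}I_q(u_{\alpha(1)})\cdots I_q(u_{\alpha(r)})\,\Omega \]
and apply Lemma \ref{lm.words} from right to left. Up to $o(1)$, each factor either writes its letter at the left end of the current word or erases an equal letter. A term contributes to the coefficient of $\Omega$ only if it ends with the empty word. Pairing each erasing factor $j$ with the factor $j'>j$ that wrote the erased letter gives a bijection between these terms and the pair partitions $\pi$ in \eqref{eq.Qmoments}.

The erasure at $j$ has weight $\sigma_{\alpha(j)}^2$, times one entry of $Q$ for each letter standing to the left of the erased one. Those letters were written by factors $i'$ with $j<i'<j'$, and will be erased by factors $i<j$. They therefore correspond exactly to the crossings $i<j<i'<j'$, and each contributes $q_{\alpha(i)\alpha(j)}$. Hence $\tau_q[Z^r]$ converges to \eqref{eq.Qmoments}, which gives (3).

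Finally, assume (3). All moments of $Z$ are bounded in $k$, so $\tau_q[Z^4]$ converges to the value of \eqref{eq.Qmoments} at $r=4$. The two noncrossing pair partitions and the one crossing pair partition give
\[ 2(\sigma_1^2+\sigma_2^2)^2+\sum_{i,j=1}^2q_{ij}\sigma_i^2\sigma_j^2=M(\sigma_X^2,\sigma_Y^2), \]
which is (1).
\end{proof}

\end{document}
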